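# Twin discounting strategies with identical stationary confidence–accuracy curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer in a changing environment must discount old evidence, and very different discounting rules give nearly the same accuracy. Confidence reports have been proposed as a way to tell such rules apart. We determine exactly what these reports reveal about one-dimensional drift-diffusion observers who track a symmetric two-state Markov process using a continuous, odd discounting function. We assume that beliefs are stationary, that confidence is reported on an unknown increasing scale, and that only the final state, choice and report of each trial are used. The data then amount to a curve of accuracy against confidence rank, and all observers producing a given curve are found by solving a pointwise quadratic equation. Every observer with a nonincreasing discounting function has a *twin* with the same internal noise and the same curve, who overreacts to new evidence exactly where the first underreacts. Only the ideal observer is its own twin. If the discounting function is analytic, no third analytic observer with that noise level shares the curve. We also show that internal noise can always be replaced by a change in discounting, and find the sharp upper bound that the curve places on it. Both ambiguities disappear if one also measures how quickly confident correct responses start to recover after a change point.

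## 1 Introduction

Animals often have to judge the present state of a world that changes while they watch it. Old observations then lose their value, and both humans and rats discount them (Glaze et al. 2015; Piet et al. 2018). When the world switches between two states, the optimal discounting rule is known (Wonham 1964; Veliz-Cuba et al. 2016). It is harder to establish which rule a subject uses. Barendregt et al. (2019) compared the optimal rule with linear, cubic and bounded accumulators by means of differential Chapman–Kolmogorov (CK) equations. All of these models came close to optimal accuracy, but their belief distributions differed. The authors therefore proposed separating them by asking subjects for their confidence.

A subject, however, reports confidence on a scale of their own, and any two continuous belief distributions can be matched by a change of scale. What survives is the relation between the rank of a report and the probability that the choice is correct (Galvin et al. 2003). How much of the discounting rule does this relation determine? Earlier work on identifiability in changing environments has compared parametric families numerically (Radillo et al. 2019). We know of no answer for general discounting functions.

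Here we answer the question for stationary, one-dimensional drift-diffusion observers with continuous odd discounting, in a symmetric task with known parameters. Written in terms of confidence rank, the stationary CK equations reduce to a quadratic equation for the belief density. This characterizes the attainable confidence–accuracy curves and gives every observer that attains each one (Theorem 1).

Exchanging the two roots turns any observer with a nonincreasing discounting function into a twin with the same curve (Theorem 2). Twins can look very different. In the absence of internal noise, the twin of a linear leak grows exponentially, and the twin of an accumulator with hard bounds has no bounds. The same equation shows that every noisy observer has a noise-free mimic (Theorem 3). Finally, we identify an additional measurement, taken just after change points, which together with the curve determines both the discounting function and the noise (Theorem 4).

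## 2 Models of confidence in dynamic environments

We use the rescaled model of Barendregt et al. (2019). The state $x(t)=\pm1$ switches at rate 1, and the observer's belief follows

$$
dy=\underbrace{m\,x(t)\,dt+\sqrt{2m}\,dW_t}_{\text{evidence}}+\underbrace{f(y)\,dt}_{\text{discounting}}+\underbrace{\sqrt{2D}\,dX_t}_{\text{internal noise}}. \tag{1}
$$

The Wiener processes $W$ and $X$ are independent of each other and of $x$. The evidence strength $m>0$ is fixed and known, and $D\ge0$. The discounting function $f$ is continuous and odd on $I=(-\beta,\beta)$, where $0<\beta\le\infty$, and may be unbounded. The belief is reflected at $\pm\beta$ if it can reach these points. We write

$$
\Sigma=m+D,\qquad \mu=m^2/\Sigma .
$$

The variable $my/\Sigma$ obeys an equation of the form (1) with evidence strength $\mu$ and no internal noise. The normative discounting function for $D=0$ is $-2\sinh y$, so we call

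$$
f(y)=-\frac{2\Sigma}{m}\sinh\frac{my}{\Sigma},\qquad \beta=\infty, \tag{2}
$$

the *ideal observer* at noise level $D$.

### 2.1 Expressing stationary beliefs using probability fluxes

Let $p_\pm(y)$ be the joint density of the belief and the state $x=\pm1$. The stationary CK equations are

$$
J_\pm=(f\pm m)p_\pm-\Sigma p_\pm',\qquad J_\pm'=p_\mp-p_\pm,\qquad J_\pm\to0\ \text{ at both ends of } I. \tag{3}
$$

By an *observer* we mean a triple $(\beta,f,D)$ for which Eq. (3) has a positive solution of total mass 1, with $p_\pm,J_\pm\in C^1(I)$. This solution is the unique invariant law of $(x,y)$ (See Appendix A), so $p_-(y)=p_+(-y)$. The definition includes the bounded accumulator ($f=0$, $\beta<\infty$). It also includes every $f$ on the line with $f(y)\to-\infty$ as $y\to\infty$, such as the linear, cubic and mistuned normative models.

As is usual for dichotomous noise (Horsthemke and Lefever 2006), we take sums and differences:

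$$
P=p_++p_-,\qquad u=\frac{p_+-p_-}{P},\qquad J=J_+-J_- .
$$

The total flux $J_++J_-$ is constant, and hence zero. Eq. (3) is therefore equivalent to

$$
\Sigma P'=(f+mu)P, \tag{4a}
$$

$$
J=P\,[\,m(1-u^2)-\Sigma u'\,], \tag{4b}
$$

$$
J'=-2uP,\qquad J\to0\ \text{ at both ends of } I. \tag{4c}
$$

To obtain Eq. (4b), substitute Eq. (4a) into $J=mP+fuP-\Sigma(uP)'$. The discounting function appears only in the first of these equations. The other two show that $u$ and $J$ are $C^2$.

**Lemma 1.** *The flux $J$ is positive on $I$.*

*Proof.* Otherwise $J$ has a nonpositive interior minimum. There $u=0$ and $J''=-2u'P\ge0$, so Eq. (4b) gives $J\ge mP>0$, a contradiction. ∎

The true log odds of the state, given the belief, are $L=\log(p_+/p_-)$, so that $u=\tanh(L/2)$. We define the *miscalibration* $w$ and the *reactivity* $k$ by

$$
L'=\frac m\Sigma(1+w),\qquad k=\frac{1+w}{1-w}. \tag{5}
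$$

Since $u'=(1-u^2)L'/2$, Eq. (4b) splits into

$$
\Sigma u'=m(1-u^2)\frac{1+w}2,\qquad \frac JP=m(1-u^2)\frac{1-w}2. \tag{6}
$$

Lemma 1 now gives $w<1$. Thus $k=\Sigma u'P/J$ is well defined and exceeds $-1$. We will see in Section 6 that $k$ sets the speed of the observer's reaction to a change point.

Eqs. (4c) and (6) give

$$
P=\frac{J(1+k)}{m(1-u^2)},\qquad \frac{J'}{J}=-\frac{1+k}{m}\sinh L. \tag{7}
$$

Taking the logarithmic derivative of $P$ and using Eq. (4a), we find

$$
f=\frac{\Sigma k'}{1+k}-\frac\Sigma m(1+k)\sinh L+mw\tanh\frac L2. \tag{8}
$$

For the ideal observer, Eqs. (4) are solved by $L=my/\Sigma$, $J\propto e^{-2\cosh L/\mu}$ and $P=J(1+\cosh L)/\mu$. This is the classical stationary law of the Wonham filter, and it has $w\equiv0$.

Conversely, suppose that $w$ is constant. Then $L$ is linear and $J'/J$ is bounded on bounded intervals, so the condition $J\to0$ forces $\beta=\infty$. By Eq. (8), the ideal observer is therefore the only observer with noise $D$ and $w\equiv0$.

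### 2.2 Measuring confidence by rank

On each trial the observer chooses $\operatorname{sign}y$ and reports $\varphi(|y|)$, where $\varphi$ is an unknown, strictly increasing function. The experimenter records the state, the choice and the report, all drawn from the stationary law. The *signed confidence rank* is

$$
r(y)=2\int_0^yP(z)\,dz .
$$

It is observable: its sign is the choice, and $|r|$ is the fraction of trials with a lower report. It is uniformly distributed on $(-1,1)$. We define the *confidence–accuracy curve* $U$ by $U(r(y))=u(y)$. A choice with rank $r>0$ is correct with probability $(1+U(r))/2$.

The curve $U$ contains everything these data can tell us about $(\beta,f,D)$. Indeed, if two observers have the same curve, the increasing odd map that matches their ranks carries one joint law of $(x,y)$ to the other. Any reporting scale for the first observer then has a counterpart for the second that gives identically distributed data. If both report their true probability of being correct, no change of scale is needed.

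From $U$ we compute

$$
G(r)=\int_r^1U(s)\,ds,\qquad M(r)=\frac{8\,\dot U(r)\,G(r)}{(1-U(r)^2)^2}, \tag{9}
$$

where a dot denotes $d/dr$. The overall accuracy satisfies $2\,\mathrm{Acc}-1=G(0)$. We call $M$ the *apparent evidence strength*. We regard $w$ and $k$ as functions of $y$ or of $r$, as convenient.

## 3 Recovering discounting functions from confidence reports

Which curves can be observed, and which observers produce them? Call $U:(-1,1)\to(-1,1)$ *admissible* if it is odd and $C^2$, and $G>0$ on $(-1,1)$.

**Theorem 1.** *The curve of every observer is admissible. Given an admissible $U$ and a noise level $D\ge0$, the observers with this curve and this noise correspond one-to-one, through their miscalibration, to the even $C^1$ functions $w:(-1,1)\to(-\infty,1)$ satisfying*

$$
M(r)=\mu\,\bigl(1-w(r)^2\bigr). \tag{10}
$$

*The observer corresponding to $w$ is given by*

$$
\Pi=\frac{2G}{m(1-U^2)(1-w)},\qquad y(r)=\int_0^r\frac{ds}{2\Pi(s)},\qquad f(y(r))=2\Sigma\,\dot\Pi(r)-mU(r), \tag{11}
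$$

*with $\beta=\lim_{r\to1}y(r)$. Its belief density is $P(y(r))=\Pi(r)$.*

*Proof.* Start with an observer, and define $\Pi$ by $\Pi(r(y))=P(y)$. The rank is an odd $C^2$ diffeomorphism with $dr/dy=2P$, so $U$ is odd and $C^2$. Eq. (4c) gives $J(y)=2\int_y^\beta uP=G(r(y))$, and $U$ is admissible by Lemma 1. Eq. (6) becomes

$$
2\Sigma\,\Pi\,\dot U=m(1-U^2)\frac{1+w}2,\qquad \frac G\Pi=m(1-U^2)\frac{1-w}2. \tag{12}
$$

Multiplying these two identities eliminates $\Pi$ and gives Eq. (10). The second identity shows that $w$ is even and $C^1$, and gives the formula for $\Pi$. The formula for $f$ is Eq. (4a), because $P'/P=2\dot\Pi$. Thus $U$, $D$ and $w$ determine the observer.

Conversely, let $w$ be as in the statement, and define $\Pi$, $y$, $\beta$ and $f$ as stated there. Then $\Pi$ is positive, even and $C^1$, so $f$ is odd and continuous. At the point $y(r)$ set $P=\Pi$, $u=U$ and $J=G$. The density $P$ has mass 1 and rank function $r$.

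Eq. (4a) holds by the definition of $f$. Eq. (4c) holds because $\dot G=-U$ and $G(\pm1)=0$. The second identity in Eq. (12) holds by the definition of $\Pi$, and the first then follows from Eq. (10). Their sum is Eq. (4b). Hence $p_\pm=P(1\pm u)/2$ solves Eq. (3), and the first identity shows that the miscalibration is $w$. ∎

The sum of the identities in Eq. (12) is a quadratic equation for the belief density at each rank,

$$
2\Sigma\dot U\,\Pi^2-m(1-U^2)\,\Pi+G=0 .
$$

Its discriminant is nonnegative exactly when $M\le\mu$. In particular, a single rank at which $M(r)>m$ rules out all observers, whatever their discounting and noise.

### 3.1 Evaluating the cost of miscalibration

The noise-free ideal observer in a task of evidence strength $\nu$ has $M\equiv\nu$, which explains the name of $M$. Write $U_\nu$, $G_\nu$ and $\mathrm{Acc}_N(\nu)$ for its curve, integrated curve and accuracy.

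**Proposition 1.** *Let $\nu>0$. An observer with $M\ge\nu$ everywhere has $G\ge G_\nu$, and one with $M\le\nu$ everywhere has $G\le G_\nu$. In particular, $\mathrm{Acc}\le\mathrm{Acc}_N(\mu)$ for every observer. If $|w|\le\varepsilon<1$, then*

$$
\mathrm{Acc}\ge\mathrm{Acc}_N\bigl(\mu(1-\varepsilon^2)\bigr),
$$

*with equality when $w\equiv\varepsilon$ or $w\equiv-\varepsilon$.*

*Proof.* The difference $G-G_\nu$ vanishes at $r=\pm1$. At a negative minimum we have $U=U_\nu$, $\dot U\le\dot U_\nu$ and $0<G<G_\nu$. Since $\dot U_\nu>0$, this gives $M<\nu$. In the same way, $M>\nu$ at a positive maximum. The remaining claims follow from Eq. (10). ∎

## 4 Twin discounting strategies

Eq. (10) is unchanged when $w$ is replaced by $-w$. The replacement defines an observer provided that $w>-1$, or equivalently $\dot U>0$. This condition says that more confident choices are more often correct. When it holds, we call the observer obtained from $U$, $D$ and $-w$ the *twin*, and mark its quantities with a star.

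**Theorem 2.** *If an observer's discounting function is nonincreasing, then $\dot U>0$ on $(-1,1)$. For any observer with $\dot U>0$, the following hold.*

1. *The twin has the same noise and the same curve, and its reactivity at each rank is $k^*=1/k$. Its belief and discounting function are given by*

$$
y^*=\int_0^yk(z)\,dz,\qquad f(y)+k^2f^*(y^*)=-\frac\Sigma m(1+k)^2\sinh L-m(1-k)^2\tanh\frac L2, \tag{13}
$$

   *where $k$ and $L$ are evaluated at $y$.*

2. *The twin of the twin is the original observer. An observer is its own twin if and only if it is the ideal observer at its noise level.*

3. *If $f$ is real analytic on $I$, then $f^*$ is real analytic, and no other observer with analytic discounting has the same noise and curve. If all zeros of $w$ are simple, no other observer at all has the same noise and curve.*

*Proof.* The claim about nonincreasing $f$ is proved in Appendix B.

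Changing the sign of $w$ inverts $k$. By Eq. (11), $\Pi^*=\Pi/k$, and so $dy^*=k\,dy$. The twins have the same value of $L$ at each rank. Applying Eq. (8) to the twin therefore gives

$$
k^2f^*=-\frac{\Sigma k'}{1+k}-\frac\Sigma m\,k(1+k)\sinh L-mk^2w\tanh\frac L2 .
$$

Adding Eq. (8) and using $w(1-k^2)=-(1-k)^2$ proves the first statement.

The second statement follows because $w=-w$ exactly when $w\equiv0$.

If $f$ is analytic, then Eq. (3) is a linear system with analytic coefficients. Thus $p_\pm$, the rank and its inverse, $U$ and $w$ are all analytic. By Eq. (11), so is $f^*$. Any observer with the same noise and curve has a miscalibration $\tilde w$ with $(\tilde w-w)(\tilde w+w)=0$. If $\tilde w$ is analytic, one factor vanishes identically.

If instead the zeros of $w$ are simple, they are isolated, and $\tilde w/w$ equals $1$ or $-1$ on each interval between them. A change of this sign at a zero would give $\tilde w$ a corner. Hence $\tilde w\equiv w$ or $\tilde w\equiv-w$. ∎

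The tradeoff between adapting too slowly and following noise too closely is thus an exact symmetry. An observer who reacts $k$ times as strongly as the ideal observer is as accurate, at every confidence rank, as one who reacts $1/k$ times as strongly.

### 4.1 Twins of the bounded, linear and cubic models

The twin of the noise-free bounded accumulator is explicit. Put $q=\sqrt{1+2/m}$ and $a=(2/m)\cosh q\beta$. Up to a common normalization of $P$ and $J$, Eqs. (4) with $f=0$ and $D=0$ are solved by

$$
P=a+\cosh qy,\qquad u=\frac{q\sinh qy}{a+\cosh qy},\qquad J=2(\cosh q\beta-\cosh qy).
$$

This is the solution of Barendregt et al. (2019) in our variables. It gives

$$
k=\frac{mu'P}{J}=\frac{(m+2)(1+a\cosh qy)}{2(a+\cosh qy)(\cosh q\beta-\cosh qy)} .
$$

The reactivity is bounded away from zero and has a simple pole at $\beta$, so $y^*$ ranges over the whole line. Eq. (13) becomes

$$
f^*=-(1+1/k)^2\sinh L-m(1-1/k)^2\tanh(L/2).
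$$

Here $L$ is bounded, because $1-u^2\ge u'$ and $u'$ is positive on $[-\beta,\beta]$. The twin of a pair of hard walls is therefore a bounded leak, which tends to a negative constant as $y^*\to\infty$. The Kullback–Leibler divergence of the twin's belief distribution from the original is infinite, although the two curves are identical.

For the other standard models we can find the growth rate of the twin (See Appendix C).

**Proposition 2.** *Let $D=0$ and $\beta=\infty$. Let $f$ be a nonincreasing odd polynomial of degree $n\ge1$, or $f=-2\tilde h\sinh y$ with $\tilde h>0$. Then $\beta^*=\infty$, and as $y^*\to\infty$,*

$$
f^*(y^*)=-e^{(\gamma+o(1))y^*},
$$

*where $\gamma=2+2/n$ in the first case and $\gamma=1$ in the second.*

Thus even the distinction between polynomial and exponential discounting cannot be made from the curve. A linear leak has a twin with $\gamma=4$, and a nonincreasing cubic has one with $\gamma=8/3$.

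Some condition on $f$ is needed for a twin to exist, as the double-well cubic model shows (See Appendix B).

**Proposition 3.** *Fix $m$, $D$ and $\lambda_2>0$, and let $f=\lambda y-\lambda_2y^3$ on the line. For all sufficiently large $\lambda$ we have $\dot U(0)<0$. The least confident choices of this observer are therefore wrong more often than they are right.*

## 5 Trading internal noise for mistuned discounting

So far we have held the internal noise fixed, but in experiments it must be estimated too (Brunton et al. 2013; Piet et al. 2018). Beck et al. (2012) argued that variability attributed to noise may instead reflect suboptimal inference. Can confidence reports separate the two?

Since $U(0)=0$ and $G(0)>0$, the function $M$ is positive somewhere. We can therefore compute from the curve the number

$$
D_{\max}=\frac{m^2}{\sup_rM(r)}-m .
$$

**Theorem 3.** *Let $U$ be the curve of an observer.*

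1. *Every observer with this curve has $D\le D_{\max}$.*
2. *For each $D$ with $0\le D<D_{\max}$, exactly two observers with noise $D$ have this curve if $\dot U>0$ everywhere, and exactly one does otherwise. In particular, every noisy observer has the same curve as a noise-free observer.*
3. *An observer with $\dot U>0$ shares its curve with no other observer if and only if it is the noise-free ideal observer.*

*Proof.* Eq. (10) gives $\sup M\le\mu$, which is the first statement.

If $D<D_{\max}$, then $1-M/\mu$ is positive. The only continuous solutions of Eq. (10) are then $w=\pm\sqrt{1-M/\mu}$, and both are even and $C^1$. The negative solution always satisfies $w<1$. The positive one does so exactly when $M>0$ everywhere. Theorem 1 gives the second statement.

For the third, a noisy observer has a noise-free mimic, and a noise-free observer that is not ideal has a distinct twin. The noise-free ideal observer has $M\equiv m$. Any observer with its curve must have $\mu\ge m$, so $D=0$ and $w\equiv0$. ∎

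For example, take $U=U_\nu$ with $\nu=3m/4$. Then $w$ is constant, and Eq. (8) gives three observers on the line with this same curve.

| Observer | $D$ | $f(y)$ | $k$ |
|---|---|---|---|
| noisy and ideal | $m/3$ | $-\frac83\sinh\frac{3y}4$ | $1$ |
| underreacting | $0$ | $-\frac43\sinh\frac y2-\frac m2\tanh\frac y4$ | $1/3$ |
| overreacting | $0$ | $-4\sinh\frac{3y}2+\frac m2\tanh\frac{3y}4$ | $3$ |

The second is a leaky integrator with a single stable state. The third can be written as $f=(m/2-8\cosh^2z)\tanh z$ with $z=3y/4$, so in the absence of input it is bistable when $m>16$. Optimal inference with noise, leaky integration and attractor dynamics can thus give exactly the same data.

Noise-free observers also mimic models with belief-dependent gain and noise. Consider the Itô equation

$$
dy=f(y)\,dt+g(y)\bigl[m\,x\,dt+\sqrt{2m}\,dW_t\bigr]+\sqrt{2D(y)}\,dX_t .
$$

Assume that the coefficients are smooth, that $f$ is odd, that $g$ and $D$ are positive and even, and that there is a positive, symmetric, no-flux stationary density. With $\Sigma(y)=mg^2+D$, the calculation of Section 2.1 gives $J=P[mg(1-u^2)-\Sigma u']$ and $J'=-2uP$. The proof of Lemma 1 still applies, so the curve is admissible. Moreover,

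$$
M=\frac{4\,\Sigma u'\,[\,mg(1-u^2)-\Sigma u'\,]}{\Sigma\,(1-u^2)^2}\le\frac{m^2g^2}{\Sigma}<m .
$$

Taking $w=-\sqrt{1-M/m}$ in Theorem 1 gives a noise-free observer of the form (1) with the same curve.

## 6 Using change points to separate observers

The experimenter knows when the state last changed, and accuracy as a function of the time since then is a standard measurement (Glaze et al. 2015; Radillo et al. 2019). We now show that its refinement by confidence rank supplies the missing information.

Let $H(t,r)$ be the stationary probability that $x\cdot r(y)>r$, given that the last change occurred a time $t$ ago. For $r\ge0$, this is the probability of a correct response with confidence rank above $r$. The change-point-triggered accuracy is $A(t)=H(t,0)$. Derivatives at $t=0$ are taken from the right.

**Theorem 4.** *Every observer satisfies*

$$
\partial_tH(0,r)=G(r)\,\frac{1+2k(r)-U(r)}{1+U(r)} . \tag{14}
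$$

*Consequently, the functions $U$ and $\partial_tH(0,\cdot)$ together determine $\beta$, $f$ and $D$.*

*Proof.* By symmetry, we may suppose that the last change was to $x=1$. The belief then starts with density $2p_-$ and evolves with drift $f+m$. The initial rate at which probability crosses the level $y(r)$ is the corresponding flux (See Appendix A):

$$
2\bigl[(f+m)p_--\Sigma p_-'\bigr]=2J_-+4mp_-=-G+2m\Pi(1-U).
$$

Substituting $m\Pi=G(1+k)/(1-U^2)$ gives Eq. (14).

Since $G>0$, the two functions determine $k$, and hence $w$. Eq. (10), at any rank where $M>0$, then determines $\mu$ and thus $D$. Eq. (11) gives $f$ and $\beta$. ∎

At $r=0$, Eq. (14) involves only choices:

$$
R:=\frac{A'(0)}{2\,\mathrm{Acc}-1}=1+2k(0). \tag{15}
$$

An ideal observer has $R=3$ at every evidence strength and every level of internal noise. In unscaled time, with hazard rate $h$, this reads

$$
A'(0)=3h\,(2\,\mathrm{Acc}-1).
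$$

This is a necessary condition for ideal discounting, and it has no fitted parameters. Twins satisfy $(R-1)(R^*-1)=4$. The three observers in the table have $R=3$, $5/3$ and $7$, so they recover at quite different rates.

If $\dot U(0)\ne0$, Eqs. (10) and (15) also give

$$
\frac{m^2}{m+D}=\dot U(0)\,(2\,\mathrm{Acc}-1)\,\frac{(R+1)^2}{R-1}. \tag{16}
$$

Internal noise can then be computed from three behavioral quantities, without knowing the discounting function or the reporting scale.

## 7 Conclusion

Stationary confidence–accuracy data fix the single function $\mu(1-w^2)$. For observers of the form (1), this is enough to recognize noise-free ideal discounting. When a subject with a monotone leak falls short of the ideal, the same data can be explained by a different observer. The early response to change points resolves this ambiguity.

The closest precedent we know for twins concerns linear accumulators in a static environment, where a leak and an instability of equal size give the same accuracy (Usher and McClelland 2001; Bogacz et al. 2006). That symmetry follows from a formula for Gaussian beliefs and acts on a single parameter. Theorem 2 acts on whole discounting functions in a switching environment, where beliefs are not Gaussian. By Lemma 1 and Theorem 2, monotone leaks have $0<L'<2m/\Sigma$, and the ideal observer lies at the midpoint of this range. This resembles the finding of Hartich et al. (2016) that a linear sensor with maximal sensory capacity has thermodynamic efficiency one half.

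Model mimicry is also familiar from static tasks (Jones and Dzhafarov 2014; Stine et al. 2020). Fudenberg et al. (2020) characterized the choice and response time distributions of diffusion models with arbitrary boundaries, and recovered the drift and boundary from them. Theorem 1 plays a similar role for confidence in a changing environment.

Our results concern exact distributions. Both $M$ and $\partial_tH$ involve derivatives, and we have not determined how many trials are needed to estimate them. Twins need not agree on individual trials, so fits that use the full stimulus history (Brunton et al. 2013; Piet et al. 2018) draw on information outside the curve. We have also not treated noisy reports, nonstationary beliefs or pulsatile evidence. In the clicks task the flux is nonlocal, and it remains open whether exact twins exist there.

## Appendix A Stationary solutions and change point statistics

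Let $\omega_\pm(y)=\exp\int_0^y(f\pm m)/\Sigma$. While $x=\pm1$, the belief is the diffusion with generator $\mathcal A_\pm v=\Sigma(\omega_\pm v')'/\omega_\pm$, instantaneously reflected at regular endpoints. Denote its semigroup by $T^\pm_t$.

We use the following standard facts (Borodin and Salminen 2002, Chapter II), dropping the subscript. An exit endpoint that is not regular has infinite speed measure $\omega\,dy$. If $\beta$ is such an endpoint, then also $\int^\beta\Omega/\omega<\infty$, where $\Omega(y)=\int_0^y\omega$. If neither endpoint is of this kind, $T_t$ is conservative and symmetric with respect to $\omega\,dy$. The position at an independent exponential time of mean 1, starting from $z$, then has density

$$
\Gamma(z,y)=c\,\omega(y)\,\psi_\uparrow(y\wedge z)\,\psi_\downarrow(y\vee z).
$$

Here $c>0$, and $\psi_\uparrow,\psi_\downarrow$ are positive increasing and decreasing solutions of $\mathcal A\psi=\psi$. They satisfy $\omega\psi_\uparrow'\to0$ at $-\beta$ and $\omega\psi_\downarrow'\to0$ at $\beta$.

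*No probability is lost.* Suppose that Eq. (3) has a positive normalized solution. Lemma 1, whose proof did not use symmetry, gives $(p_-/\omega_-)'=J/(2\Sigma\omega_-)>0$. Thus $\omega_-\le Cp_-$ on $[0,\beta)$, and $\omega_-$ is integrable there. If $\beta<\infty$, so is $\omega_+=e^{2my/\Sigma}\omega_-$. If $\beta=\infty$, then $\Omega_+(y)\le Ce^{2my/\Sigma}$, and the Cauchy–Schwarz inequality gives

$$
\int_1^y\frac{\Omega_+}{\omega_+}\ \ge\ \frac{(y-1)^2}{\log[\Omega_+(y)/\Omega_+(1)]}\ \longrightarrow\ \infty .
$$

Hence $\beta$ is not a nonregular exit endpoint in either state. The same holds for $-\beta$, since $\omega_+(-y)=\omega_-(y)$.

*Eq. (3) describes the invariant law.* Let $\rho_0$ be a continuous, nonnegative, integrable function, and put $\rho_1(y)=(\rho_0\Gamma)(y)=\int\rho_0(z)\Gamma(z,y)\,dz$. We have $\Sigma\omega\psi_\uparrow'=\int_{-\beta}^y\omega\psi_\uparrow$ and $-\Sigma\omega\psi_\downarrow'=\int_y^\beta\omega\psi_\downarrow$. Differentiating $\rho_1/\omega$ therefore shows that the flux $j=-\Sigma\omega(\rho_1/\omega)'$ equals $\int_y^\beta(\rho_1-\rho_0)$. Thus $j'=\rho_0-\rho_1$, and $j$ vanishes at both ends.

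No other function has these two properties. The difference $\delta$ of two such functions would have a flux with $j'=-\delta$. At an interior extremum of this flux, $\delta=0$ and $j=-\Sigma\delta'=\Sigma j''$. This excludes positive maxima and negative minima, so $j\equiv0$ and $\delta\equiv0$. Eq. (3) is therefore equivalent to $p_\pm=p_\mp\Gamma_\pm$.

Conditioning on the last change point shows that the joint laws $\pi_\pm(t)$ of the belief and the state satisfy

$$
\pi_\pm(t)=e^{-t}\pi_\pm(0)T_t^\pm+\int_0^te^{-s}\,\pi_\mp(t-s)T_s^\pm\,ds. \tag{17}
$$

This equation has a unique solution by Gronwall's inequality. Since $\Gamma_\pm=\int_0^\infty e^{-s}T_s^\pm\,ds$, a constant pair solves it exactly when $\pi_\pm=\pi_\mp\Gamma_\pm$. Such a pair has positive continuous densities. Its normalized form is unique, because the kernel $\Gamma_-\Gamma_+$ is strictly positive.

If $\beta=\infty$ and $f(y)\to-\infty$, the Lyapunov function $y^2$ gives nonexplosion and the existence of an invariant law. Such an $f$ therefore defines an observer.

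*The initial rate of recovery is a flux.* Eq. (17) shows that, a time $t$ after the last change to $x=1$, the belief has law $\rho T_t^+$ with $\rho=2p_-$. The flux $j=(f+m)\rho-\Sigma\rho'=2J_-+4mp_-$ is $C^1$.

Fix $\theta\in I$ and a smooth cutoff $\chi$, compactly supported in $I$ and equal to 1 near $\theta$. Paths starting from $(1-\chi)\rho$ must cross a fixed interval, on which the drift is bounded, before reaching $\theta$. They change the mass above $\theta$ by $o(t)$.

The function $v=\chi\rho/\omega_+$ is $C^2$ with compact support, since $j_\chi:=-\Sigma\omega_+v'=\chi j-\Sigma\chi'\rho$ is $C^1$. By symmetry of the semigroup, $\chi\rho$ evolves into $\omega_+T_t^+v$. Dynkin's formula and strong continuity in $L^1(\omega_+)$ show that its mass above $\theta$ has initial derivative

$$
\int_\theta^\beta\omega_+\mathcal A_+v=-\int_\theta^\beta j_\chi'=j(\theta).
$$

## Appendix B Monotonicity of the confidence–accuracy curve

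Put $S=J/P>0$. Eqs. (4) give

$$
\Sigma u'=m(1-u^2)-S,\qquad S'=-2u-\frac{f+mu}{\Sigma}\,S. \tag{18}
$$

Eliminating $S$, we obtain

$$
\Sigma u''=-(f+3mu)\,u'+\frac m\Sigma(1-u^2)K,\qquad K=f+mu+\frac\Sigma m\,\frac{2u}{1-u^2}. \tag{19}
$$

Thus $u''$ has the sign of $K$ at every zero of $u'$. Note that $K-f$ is a strictly increasing function of $u$.

*Nonincreasing discounting (Theorem 2).* Suppose that $u'<0$ somewhere, and let $(y_1,y_2)$ be a maximal interval on which this holds. Then $K$ is strictly decreasing there. If both endpoints lie in $I$, then $u''(y_1)\le0\le u''(y_2)$. This gives $K(y_1)\le0\le K(y_2)$, a contradiction. Since $u'$ is even, we may therefore assume that $y_2=\beta$.

Because $J(y)=2\int_y^\beta uP$ is positive and $u$ is decreasing, $u$ is positive on $(y_1,\beta)$. As $u(0)=0$, this forces $y_1>0$. Write $u_1=u(y_1)>0$ and $S_1=S(y_1)=m(1-u_1^2)$. Using $K(y_1)\le0$ and Eq. (18), we find on $(y_1,\beta)$ that

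$$
f+mu\le-\frac{2\Sigma u_1}{S_1},\qquad S>S_1,\qquad S'\ge\frac{2u_1}{S_1}(S-S_1).
$$

If $\beta=\infty$, then $S\to\infty$ and $u'\to-\infty$, which is impossible. If $\beta<\infty$, then $|J'/J|=2u/S\le2/S_1$, so $J$ cannot tend to zero at $\beta$. Hence $u'\ge0$ on $I$.

Now suppose that $u'(y_0)=0$. By symmetry we may take $y_0\le0$. Since $u'$ has a minimum at $y_0$, we have $K(y_0)=0$. On any compact interval $[y_0,b]\subset I$, monotonicity of $f$ then gives $K\le C\,(u-u(y_0))$.

By Eq. (19), the nonnegative function $z=u'+u-u(y_0)$ satisfies $z'\le C'z$ and $z(y_0)=0$, so it vanishes on $[y_0,b]$. Hence $u\equiv u(0)=0$ on $[y_0,\beta)$, and $J(0)=0$. This contradicts Lemma 1. Thus $u'>0$, and $\dot U=u'/(2P)>0$. ∎

*Double-well discounting (Proposition 3).* Take $\lambda>9\lambda_2$, so that $f>0$ on $(0,3]$, and suppose that $u'(0)\ge0$. Then $S(0)\le m$. Also $u>0$ just to the right of 0. This is clear if $u'(0)>0$, and otherwise Eq. (19) gives $u''(0)=0$ and $u'''(0)=m\lambda/\Sigma^2>0$.

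For $0<y\le3$, as long as $u$ has remained positive, Eq. (18) gives

$$
S(y)\le m\exp\Bigl(-\frac1\Sigma\int_0^yf\Bigr)<m .
$$

At a first zero of $u$ in $(0,3]$ we would have $\Sigma u'=m-S>0$, which is impossible. The bound therefore holds on all of $(0,3]$.

Put $c=m/(2\Sigma)\le1/2$. For large $\lambda$ the bound gives $S\le\min(m/4,c)$ on $[1,3]$. On this interval $u'\ge c$ wherever $u\le1/2$, so $u\ge c$ on $[2,3]$. Then $S'\le-2c$ on $[2,3]$, and $S(3)\le S(2)-2c<0$. This contradicts Lemma 1. ∎

## Appendix C Growth of twin discounting functions

We prove Proposition 2. Here $\Sigma=m$. Put $F=-f$, so that $P'/P=u-F/m$. All limits are taken as $y\to\infty$. We use two consequences of l'Hôpital's rule, each of which also holds with $O(\cdot)$ bounds in place of asymptotic equivalences.

(i) If $\eta\sim cy^{-\alpha}$ with $c\neq0$, then $P^{-1}\int_y^\infty\eta P\sim m\eta/F$. This follows from $(my^{-\alpha}P/F)'\sim-y^{-\alpha}P$.

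(ii) Let $z'=-bz+\eta$ with $b\to2$. If $\eta\sim cy^{-\alpha}$, then $z\sim\eta/2$. If $\eta\sim ce^{-y}$, then $z\sim\eta$. Both follow by using the integrating factor $e^{\int b}$.

By Theorem 2, $u$ increases to a limit $u_\infty>0$. By (i), $S=2P^{-1}\int_y^\infty uP\sim2mu_\infty/F$, which tends to zero. Eq. (18) then gives $u'\to1-u_\infty^2$. Hence

$$
u\to1,\qquad S\sim2m/F .
$$

*Polynomial discounting.* Put $v=u'$. By Eq. (18), $v$ and $S'$ are bounded. Differentiating Eq. (18) gives $(PS')'=P\,[F'S/m-(2+S)v]$, and therefore

$$
S'=\frac1P\int_y^\infty\Bigl[(2+S)v-\frac{F'S}{m}\Bigr]P,\qquad v'=-2uv-\frac{S'}m. \tag{20}
$$

Here $F'S/m\sim2n/y$. We apply (i) and (ii) to these two equations three times.

- From $v=O(1)$, we obtain $S',v=O(y^{-n})$.
- The bracket is then $O(1/y)$, so $S',v=O(y^{-n-1})$.
- The bracket is now asymptotic to $-2n/y$, so $S'\sim-2mn/(yF)$ and $v\sim n/(yF)$.

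It follows that $S'/S\to0$ and, by Eq. (20), that $v'/v\to0$. Thus $k=mv/S\sim n/(2y)$ and $k'/k\to0$. In particular, $y^*\sim(n/2)\log y\to\infty$.

Eq. (4a) for the twin, with $P^*=P/k$ and $dy^*=k\,dy$, gives

$$
f^*=\frac{f+mu-mk'/k}{k}-mu\sim-\frac{2yF}{n}.
$$

Therefore $\log|f^*|\sim(n+1)\log y\sim(2+2/n)\,y^*$.

*Mistuned normative discounting.* Now $F\sim\tilde he^y$. The function $z=1-u$ satisfies $z'=-(1+u)z+S/m$, so (ii) gives $1-u\sim2/F$. Hence $1+k=m(1-u^2)/S\to2$ and $\sinh L=2u/(1-u^2)\sim F/2$. Eq. (13) gives $y^*\sim y$ and $f^*\sim-F$, so $\log|f^*|\sim y^*$. ∎
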